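# Relative error and sample complexity of the Fleming-Viot estimator of rare rewards

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Fleming-Viot estimator of a rare stationary reward introduced by Mastropietro, Majewski, Ayesta and Jonckheere. Their main theorem bounds its absolute error and shows no gain over Monte-Carlo. We prove a non-asymptotic bound on its relative error for every finite irreducible Markov chain, with no propagation of chaos constant and no idealised initialisation. Under a drift condition, the bound gives a power saving over Monte-Carlo. For the $M/M/1/K$ queue we find the thresholds for the numbers of particles and cycles, together with the Gaussian profile of the transition. With the best absorption set, estimating a blocking probability $v$ costs $v^{-1/2+o(1)}$ transitions, against order $v^{-1}$ for Monte-Carlo. The exponent $1/2$ is optimal for this estimator, and reweighting the same particles lowers it.

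**Keywords:** Fleming-Viot, rare events, average reward, relative error, sample complexity, queues

## 1. Introduction

In the control of stochastic networks, the long-run cost is often carried by states of tiny stationary probability, such as a full buffer. An estimate of such a cost is informative only if its error is small compared with the cost itself.

Mastropietro et al. (2022) proposed a model-free estimator for this situation. One chooses a set $\mathcal A$ of states without reward. A single trajectory, observed over $M$ return cycles to $\mathcal A$, estimates how long excursions outside $\mathcal A$ last. A Fleming-Viot (FV) system of $N$ particles estimates where the surviving excursions are. Their Theorem 2 bounds the error on the stationary reward $v$ by

$$
\mathbb E|\hat v-v|\le \frac{C_{\rm FV}\,\mathbb E T_{\mathcal K}}{\sqrt N\,\mathbb E T_{\mathcal A}}+\frac{C_g}{\sqrt M}+O(1/M), \tag{1}
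$$

where $T_{\mathcal K}$ and $T_{\mathcal A}$ are the lengths of an excursion and of a cycle. The constant $C_{\rm FV}$ is not explicit, and both simulations must start from exact entrance laws. Moreover, the bound does not shrink as the reward becomes rarer. If $I$ is the mean reward per cycle, (1) certifies relative accuracy only for $N,M\gg I^{-2}$, whereas Monte-Carlo sees the reward after about $I^{-1}$ cycles. The advantage of FV is argued there heuristically and numerically.

Our approach is to track the *age* of the excursions that collect the reward. An age is estimated well if some cycles last that long and some particles reach the reward at that age.

Consider for instance the $M/M/1/K$ queue with load $0.7$. We show that about $I^{-0.751}$ particles and $I^{-0.249}$ cycles are necessary and sufficient. The cost is smallest when $\mathcal A$ covers about a third of the buffer, and it is then the square root of the Monte-Carlo cost on the exponential scale.

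### Related work and contribution

The method has since been developed for stochastic networks (Mastropietro et al., 2025) and applied to power systems (Mastropietro and Kungurtsev, 2026). The closest analysis of its efficiency is by Garcia et al. (2025). They prove exponential gains in hitting probabilities for an idealised walk that restarts from an exact quasi-stationary law. They do not analyse the finite particle system or its estimation error.

For FV systems in general, Villemonais (2014) and Cérou et al. (2020) give absolute error bounds and a central limit theorem at fixed times. The weighted empirical measure used below and its martingale property are taken from these works. Time-uniform bounds are proved by Cloez and Corujo (2021), Journel and Rousset (2024) and Cardaliaguet et al. (2026), with constants depending on the killed process. Brunet and Derrida (2026) study the hydrodynamic equation for the biased walk.

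Our second-moment calculation follows the idea, used under stability assumptions by Cérou et al. (2011) and Whiteley et al. (2012), of separating pairs of distinct particles from the diagonal. Our thresholds are analogous to those of Chatterjee and Diaconis (2018) for importance sampling. Controlling the rightmost particle over blocks of time goes back to Asselah and Thai (2012). When a suitable importance function is known, multilevel splitting can be much cheaper than the estimators studied here (Blanchet et al., 2011), which use only the set $\mathcal A$.

Our main contribution is Theorem 1, a relative version of (1), and Theorem 4, which shows that the resulting sample sizes are sharp for the queue. We know of no earlier proof that this estimator has a smaller cost exponent than Monte-Carlo.

Section 2 fixes the setting and Section 3 gives the general results. Sections 4 and 5 treat the queue. Proofs are in the appendices.

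## 2. Problem description

Fix a policy, and let $X$ be the resulting irreducible continuous-time Markov chain on a finite set $\mathcal S$, with rates $q$ and stationary law $p$. Let $\eta:\mathcal S\to[0,1]$ vanish on a nonempty set $\mathcal A$ and satisfy $\max\eta=1$. We wish to estimate $v=p(\eta)$. The estimator is linear in $\eta$, so general rewards are handled by scaling their positive and negative parts.

A *cycle* runs from one entrance into $\mathcal A$ to the next. Its length is $T_{\mathcal A}$, and it ends with an *excursion* in $\mathcal A^c$ of length $T_{\mathcal K}$. The stationary entrance laws into $\mathcal A$ and $\mathcal A^c$ are

$$
\alpha(x)\propto\sum_{y\notin\mathcal A}p(y)q(y,x),\qquad \nu(y)\propto\sum_{x\in\mathcal A}p(x)q(x,y).
$$

A cycle started from $\alpha$ enters $\mathcal A^c$ with law $\nu$ and ends with law $\alpha$. We put $\ell=\mathbb E_\alpha T_{\mathcal A}$. We write $Q_t=e^{t\mathcal L}$ for the semigroup of $X$ killed on entering $\mathcal A$, and $\|\cdot\|$ for the supremum norm on $\mathcal A^c$.

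## 3. Methodology

### 3.1 Conditioning and the age of the reward

Define

$$
S(t)=\nu Q_t1,\qquad \gamma(t)=\nu Q_t\eta,\qquad f=\gamma/S,\qquad g=S/\ell,\qquad I=\int_0^\infty\gamma(t)\,dt .
$$

Entrances occur at rate $1/\ell$, so the balance equations on $\mathcal A^c$ read $-p\mathcal L=\nu/\ell$. This gives the representation in Proposition 1 of Mastropietro et al. (2022):

$$
v=I/\ell=\int_0^\infty f(t)g(t)\,dt .
$$

We call the probability measure $w(dt)=\gamma(t)\,dt/I$ the *age law* of the reward.

### 3.2 The Fleming-Viot estimator

The first phase simulates $M$ consecutive cycles from $X_0\sim\alpha$. Let $\hat\ell$ be their mean length, $\hat S(t)$ the fraction of their excursions longer than $t$, and $\hat g=\hat S/\hat\ell$.

The second phase starts $N\ge2$ particles $\xi^1,\dots,\xi^N$ independently from a law $\hat\nu$. We allow two choices: $\hat\nu=\nu$, as assumed in (1), or the empirical law of the $M$ observed entrance points into $\mathcal A^c$, as used in practice. The particles move independently like $X$. A particle that enters $\mathcal A$ is placed at once on one of the others, chosen uniformly. With $m_t$ their empirical measure, set

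$$
\hat f(t)=m_t(\eta),\qquad \hat v_B=\int_B\hat f\hat g\,dt,\qquad v_B=\int_Bfg\,dt=v\,w(B)
$$

for Borel sets $B\subset[0,\infty)$. The estimator is $\hat v=\hat v_{[0,\infty)}$. The particles need only be simulated for the duration of the longest observed excursion.

One constant summarises the first phase. Let

$$
\Delta=\max\Big\{|\hat\ell/\ell-1|,\ \max_{y:\nu(y)>0}|\hat\nu(y)/\nu(y)-1|\Big\},\qquad
G=\{\hat\ell\ge\ell/2,\ \nu/2\le\hat\nu\le2\nu\}.
$$

Let $H\ge1$ be such that, for all $M$ and $t$,

$$
\mathbb E(\hat S(t)-S(t))^2\le\frac{HS(t)}M,\qquad \mathbb E\Delta^2\le\frac HM,\qquad \mathbb P(G^c)\le He^{-M/H}. \tag{2}
$$

This constant involves neither $\eta$ nor the particles. Appendix B shows that it always exists, and that one can take $H=8\,\mathbb ET_{\mathcal A}^2/\ell^2$ if $\alpha$ is a point mass and $\hat\nu=\nu$.

### 3.3 Bound on the relative error

The error at age $t>0$ is governed by

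$$
\varepsilon(t)^2=\min\Big\{1,\ \frac{b(t)}{N\gamma(t)}+\frac1{NS(t)}+\frac H{MS(t)}\Big\},\qquad
b(t)=\mathbb E_\nu\big\|Q_{(t-T_{\mathcal K})_+}\eta\big\| .
$$

We have $S\le b\le1$. For an indicator reward, $N$ independent excursions estimate a small $\gamma(t)$ with relative variance about $1/(N\gamma(t))$. The factor $b(t)$ thus measures the gain from resampling.

To handle large ages, let $S_*(t)=\min_{x\notin\mathcal A}Q_t1(x)$, and for integers $k\ge1$ let

$$
R_k(t)=\frac{S(t)}{S(t/k)S_*(t/k)^{k-1}},\qquad r_k(t)=e^{-NS(t/k)/8}+(k-1)e^{-NS_*(t/k)/4}.
$$

Then $R_1=1$, and $R_k\ge1$ by the Markov property.

**Theorem 1** *For either choice of $\hat\nu$, all $N\ge2$, $M\ge1$ and every Borel set $B$,*

$$
\mathbb E|\hat v_B-v_B|\le\int_B\inf_{k\ge1}\Big\{4^{k+3}R_k(t)\,\varepsilon(t)f(t)+2r_k(t)\Big\}g(t)\,dt+He^{-M/H}. \tag{3}
$$

*The last term can be omitted if the expectation is restricted to $G$. If the first phase starts from another law $\alpha_0$ on the support of $\alpha$, the bound holds after multiplication by $\max(\alpha_0/\alpha)$.*

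The proof is in Appendices A and B. Taking $k=1$ gives

$$
\mathbb E\Big|\frac{\hat v}v-1\Big|\le256\int\varepsilon\,dw+\frac2I\int_0^\infty Se^{-NS/8}dt+\frac Hve^{-M/H}.
$$

The middle term comes from ages at which $NS(t)$ is no longer large, and $k>1$ serves to reduce it there.

Since $b\le1$ and $\gamma\le S$, we also get

$$
\mathbb E|\hat v-v|\le\frac{256}\ell\sqrt{\frac2N+\frac HM}\int_0^\infty\!\sqrt{\gamma}\,dt+\frac2\ell\int_0^\infty\!\min\{S,3/N\}\,dt+He^{-M/H}.
$$

The second term is $O(N^{-1}\log N)$ because $S$ decays exponentially. This recovers the rate in (1) without $C_{\rm FV}$ or idealised starts, and with a leading coefficient that decreases with the reward.

### 3.4 Performance against Monte-Carlo

In this subsection $\eta=1_{\mathcal C}$, and $\bar q$ is the largest total jump rate. A visit to $\mathcal C$ lasts at least $1/\bar q$ on average, so a cycle visits $\mathcal C$ with probability at most $\bar qI$. For bounded rates, Monte-Carlo with $o(1/I)$ cycles therefore returns zero with probability tending to one.

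**Corollary 2** *Consider a sequence of problems with $I\to0$. Suppose that, for fixed $c,C>0$:*

1. *$\bar q\le C$ and $H\le C$;*
2. *$S(t)+\|Q_t\eta\|\le Ce^{-ct}$ for all $t$;*
3. *$\mathcal A$ and $\mathcal C$ are at distance at least $c\log(1/I)$ in the undirected transition graph.*

*Then there is $\delta=\delta(c,C)>0$ such that $\hat v/v\to1$ in probability with $N=\lceil I^{-1+\delta}\rceil$ and $M=\lceil I^{-1+2\delta}\rceil$.*

Condition 2 follows from a drift inequality $\mathcal LV\le-cV$ with $V\ge1$, provided $\nu(V)$ and $\|V\|/\min_{\mathcal C}V$ are bounded.

For example, take a multi-class queue with a shared buffer of size $K\to\infty$, single arrivals and departures, and bounded state-dependent rates. Suppose the total arrival rate lies in $[\lambda_0,\lambda]$ below capacity, with $\lambda_0>0$, and the total service rate is at least $\mu>\lambda$ when the system is nonempty. Let $\mathcal A$ be the empty state, $\mathcal C$ the set of full states, and $\hat\nu=\nu$. The drift inequality holds with $V(x)=(\mu/\lambda)^{|x|/2}$, where $|x|$ is the number of jobs. It also gives $I\to0$ and bounded $H$. A run of consecutive arrivals gives $I\ge(\lambda_0/\bar q)^K/\bar q$, hence condition 3.

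The possible gain is limited in every chain.

**Proposition 3** *If $\hat\nu=\nu$, then $\mathbb P(0<\hat v\le2v)\le4\sqrt{\bar q\,NM\ell\,v}$.*

The first phase has mean duration $M\ell$. So for bounded rates, relative accuracy requires either that duration or the number of particles to be at least of order $v^{-1/2}$. Both results are proved in Appendix C.

## 4. Application to the $M/M/1/K$ queue

Fix arrival and service rates $\lambda<\mu$ and let $\rho=\lambda/\mu$. Take $\eta=1_{\{K\}}$ and $\mathcal A=\{0,\dots,J-1\}$ with $J\ge1$. Then $v\asymp\rho^K$ is the blocking probability. Both entrance laws are point masses, so $\hat\nu=\nu$. Throughout, $K\to\infty$ and $J/K\to j\in[0,1)$. Put

$$
L=K-J+1,\qquad a=\log\frac1\rho,\qquad \beta=\frac{1-\sqrt\rho}{1+\sqrt\rho},\qquad \sigma^2=\beta^2\frac{1+\rho}{1-\rho},\qquad \kappa=1-\frac\beta a .
$$

Since $\beta=\tanh(a/4)<a/4$, we have $3/4<\kappa<1$. Proofs for this section are in Appendix D.

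### 4.1 Sample sizes for the blocking probability

Let $\Phi$ be the standard normal distribution function.

**Theorem 4** *Suppose that $N\ge2$, $M\to\infty$, and*

$$
\frac{\log N-(a-\beta)L}{\sigma\sqrt L}\to x,\qquad \frac{\log M-\beta L}{\sigma\sqrt L}\to y,\qquad x,y\in[-\infty,\infty].
$$

*Then*

$$
\hat v/v\longrightarrow\big(\Phi(x)+\Phi(y)-1\big)_+\quad\text{in probability.}
$$

*Moreover, $\mathbb E|\hat v/v-1|\to0$ if and only if $x=y=+\infty$.*

Here $I\asymp\rho^L$, so the thresholds are $N\approx I^{-\kappa}$ and $M\approx I^{-(1-\kappa)}$. An excess of one resource cannot make up for a shortage of the other.

The quasi-stationary mass of the full buffer is $\rho^{L/2}$ up to polynomial factors, which might suggest that $\rho^{-L/2}$ particles suffice. Theorem 4 shows that they do not. The reward is collected at ages near $L/(\mu-\lambda)$, before the far tail of the conditioned law has reached equilibrium.

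### 4.2 Choosing the absorption set

The *cost* of an estimator is its expected number of simulated transitions. We call it *accurate* if its ratio to $v$ tends to one in probability. The next result settles, on the exponential scale, the trade-off in $J$ described in Remark 4 of Mastropietro et al. (2022).

**Corollary 5** *If $\hat v$ is accurate, then*

$$
\liminf\frac{\log(\mathrm{cost})}{\log(1/v)}\ge\max\{\kappa(1-j),\,1-\kappa(1-j)\},
$$

*and some accurate choice of $N,M$ attains this exponent. Its minimum is $1/2$, reached only at $j^*=1-1/(2\kappa)\in(1/3,1/2)$.*

The particles carry their own estimate of $S(t)$, namely $W_t=(1-1/N)^{n_t}$, where $n_t$ counts the relocations up to time $t$ (Villemonais, 2014; Cérou et al., 2020). Using it in place of $\hat S$ removes the square-root barrier.

**Proposition 6** *The estimator $\tilde v=\hat\ell^{-1}\int_0^{L^2}W_t\hat f(t)\,dt$ is accurate whenever $x=+\infty$ and $M\to\infty$. It attains the cost exponent $\max\{j,\kappa(1-j)\}$, whose minimum is $\kappa/(1+\kappa)<1/2$.*

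## 5. Results for load 0.7

The experiments of Mastropietro et al. (2022) use $\rho=0.7$, for which $\kappa\approx0.7507$, and $J/K\in\{0.3,0.5\}$. The table evaluates the cost exponents above. They are asymptotic values, not simulation results, and subexponential factors will matter at moderate $K$.

| $j$ | 0 | 0.3 | 0.334 | 0.429 | 0.5 |
|---|---|---|---|---|---|
| Monte-Carlo (lower bound) | 1 | 1 | 1 | 1 | 1 |
| $\hat v$ (exact) | 0.751 | 0.525 | **0.500** | 0.571 | 0.625 |
| $\tilde v$ (upper bound) | 0.751 | 0.525 | 0.500 | **0.429** | 0.500 |

## 6. Conclusions and future work

The relative error of the FV estimator is controlled by an average over the age law of the reward. This yields a power saving under a drift condition, and the exact cost exponent and best absorption set for the $M/M/1/K$ queue.

We have not determined the exact exponent for multi-dimensional networks. Our results also concern policy evaluation only. Policy learning may succeed with cruder estimates, and its sample complexity remains open.

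## Appendix A. The weighted particle system

Recall that $W_t=(1-1/N)^{n_t}$, and put $\Gamma_t=W_tm_t$. We split the relocation of particle $i$ into two steps. First it moves to a cemetery, where all test functions vanish, and $W$ is unchanged. Then it is placed on another particle and $W$ is multiplied by $1-1/N$.

For a function $F$ of time, the particles and $W$, let $\mathcal R_iF$ be its mean change in the second step. The drift of $F$ is the sum of

- its drift under $N$ independent killed chains, with $W$ frozen, and
- $\sum_iq_{\mathcal A}(\xi^i)\mathcal R_iF$, where $q_{\mathcal A}$ is the jump rate into $\mathcal A$.

Fix $t$ and write $\varphi_s=Q_{t-s}\varphi$ for $s\le t$. The first drift vanishes for products of such functions evaluated at distinct particles. It therefore vanishes for linear combinations of these products with coefficients depending on $W$. All rates and functions below are bounded on bounded time intervals, so Dynkin's formula applies.

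**Lemma 7** *Start the particles independently from any law on $\mathcal A^c$, and define $S,\gamma,b$ from that law. Then $\mathbb EW_t=S(t)$, $\mathbb E\Gamma_t(\eta)=\gamma(t)$, and*

$$
\operatorname{Var}W_t\le\frac{2S(t)}N,\qquad \operatorname{Var}\Gamma_t(\eta)\le\frac{2\gamma(t)}N\Big(b(t)+\frac2N\Big).
$$

*From any initial configuration, $e^{cs}\Gamma_s(V)$ is a supermartingale if $V\ge0$ and $\mathcal LV\le-cV$.*

**Proof** For $\varphi,\psi\ge0$ write

$$
\Sigma\varphi=\sum_j\varphi(\xi^j),\qquad \Sigma_i\varphi=\sum_{j\ne i}\varphi(\xi^j),\qquad D(\varphi,\psi)=\sum_{j\ne l}\varphi(\xi^j)\psi(\xi^l).
$$

On average, the second step adds $\Sigma_i\varphi/(N-1)$ to $\Sigma\varphi$ and $2\Sigma_i\varphi\,\Sigma_i\psi/(N-1)$ to $D$. Including the change of $W$, we obtain

$$
\mathcal R_i[W\Sigma\varphi]=0,\qquad \mathcal R_i[W^2\Sigma\varphi]=-\frac{W^2}N\Sigma_i\varphi, \tag{4}
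$$

$$
\mathcal R_i[W^2D(\varphi,\psi)]=\frac{W^2}{N^2}\big[(2N-1)\Sigma_i(\varphi\psi)-\Sigma_i\varphi\,\Sigma_i\psi\big]\le\frac{2W^2}N\|\psi\|\,\Sigma_i\varphi . \tag{5}
$$

The first identity in (4) gives the two means and the supermartingale property.

Let $U(s)=\mathbb E[W_s\Gamma_s(\varphi_s)]$ and $h(s)=\|\psi_s\|$. The function $h$ is continuous and nondecreasing. By (4), $U$ is nonincreasing, with $U(0)=\mathbb E\Gamma_t(\varphi)$. Comparing (5) with (4) gives

$$
\frac d{ds}\,\frac{\mathbb E[W_s^2D(\varphi_s,\psi_s)]}{N^2}\le-\frac2Nh(s)U'(s).
$$

At $s=0$ the differentiated quantity equals $(1-1/N)\,\mathbb E\Gamma_t(\varphi)\,\mathbb E\Gamma_t(\psi)$. At $s=t$ it equals $\mathbb E[\Gamma_t(\varphi)\Gamma_t(\psi)]$ minus diagonal terms, whose sum is at most $h(t)U(t)/N$. Integration by parts yields

$$
\operatorname{Cov}\big(\Gamma_t(\varphi),\Gamma_t(\psi)\big)\le\frac2N\Big[h(0)U(0)+\int_0^tU\,dh\Big]. \tag{6}
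$$

For $\psi=1$ the right side is at most $2U(0)/N$. Taking also $\varphi=1$ bounds $\operatorname{Var}W_t$. For general $\varphi$ we get $U(t)\le U(0)(S(t)+2/N)$. Applying this with $(s,\varphi_s)$ in place of $(t,\varphi)$ gives

$$
U(s)\le U(0)\big(S(s)+2/N\big),\qquad s\le t .
$$

Insert this in (6) with $\varphi=\psi=\eta$. The remaining bound follows because $h\le1$ and $h(0)+\int_0^tS\,dh=\mathbb Eh(T_{\mathcal K}\wedge t)=b(t)$. ∎

**Lemma 8** *From any deterministic configuration and for every $z>0$,*

$$
\mathbb E(1+zW_t)^{-N}\le\prod_{i=1}^N\Big(1-\frac z{1+z}Q_t1(\xi_0^i)\Big).
$$

**Proof** Put $u=zW/(1+zW)$, $h_j=Q_{t-s}1(\xi^j)\in[0,1]$ and $F=\prod_j(1-uh_j)$. The two sides of the claim are the means of $F$ at times $t$ and $0$. It thus suffices to show that $\mathcal R_iF\le0$.

The second step changes $u$ to a value $u'$ satisfying $(u-u')/(1-u)=u'/(N-1)$. Hence

$$
\frac{1-u'h_j}{1-uh_j}\le1+\frac{u'h_j}{N-1}.
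$$

Let $\bar h$ be the average of $h_j$ over $j\ne i$. The product of the factors with $j\ne i$ is multiplied by at most $e^{u'\bar h}$. The factor of particle $i$ changes from $1$ to a variable with mean $1-u'\bar h\le e^{-u'\bar h}$. So $\mathcal R_iF\le0$. ∎

## Appendix B. Relative error of Fleming-Viot estimation

**Existence of $H$.** The end points $Y_i$ of the cycles form a stationary irreducible finite chain with law $\alpha$ and some kernel $P$. On $\alpha$-centred functions, $\mathrm{Id}-P$ has an inverse, of norm $c_0$ in $L^2(\alpha)$.

Let $F_i$ be a fixed centred, square-integrable functional of the $i$-th cycle. Write $\mathbb E[F_1\mid Y_0=\cdot\,]=(\mathrm{Id}-P)u$, with $\|u\|_2\le c_0\|F_1\|_2$. Telescoping gives

$$
\sum_{l=i+1}^M\mathbb E[F_iF_l]=\mathbb E\big[F_i\,(u-P^{M-i}u)(Y_i)\big]\le2c_0\,\mathbb EF_1^2 .
$$

Thus $\operatorname{Var}\sum_{i\le M}F_i\le(1+4c_0)M\,\mathbb EF_1^2$, which gives the first two bounds in (2).

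If $F_i$ is bounded, then $F_i+u(Y_i)-u(Y_{i-1})$ are bounded martingale differences. Apply Azuma's inequality, after centring, to the indicators of the entrance points into $\mathcal A^c$ and to a truncation of $T_{\mathcal A}$ with mean at least $3\ell/4$. This gives the third bound.

If $\alpha$ is a point mass and $\hat\nu=\nu$, the cycles are independent and the first two bounds are immediate for the stated $H$. The inequality $\mathbb Ee^{-sT_{\mathcal A}}\le\exp(-s\ell+s^2\mathbb ET_{\mathcal A}^2/2)$ gives $\mathbb P(G^c)\le\exp(-M\ell^2/(8\mathbb ET_{\mathcal A}^2))$. ∎

**Proof of Theorem 1** Fix $t>0$ and $k$, and omit the argument $t$. Put $\Delta'=\min\{\Delta,1\}$. By (2) and $\mathbb E\hat S=S$,

$$
\mathbb E|\hat S-S|\le2S\varepsilon,\qquad \mathbb E\Delta'\le\varepsilon,\qquad \mathbb E[\hat S\Delta']\le S\,\mathbb E\Delta'+\mathbb E|\hat S-S|\le3S\varepsilon . \tag{7}
$$

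Let $\bar{\mathbb E}$ and $\bar{\mathbb P}$ denote conditioning on the first phase, and work on $G$. Define $\bar S,\bar\gamma,\bar b$ using $\hat\nu$ in place of $\nu$. These quantities are linear in the initial law, so they are within a factor $2$ of $S,\gamma,b$, and $|\bar\gamma-f\bar S|\le2\gamma\Delta'$.

*The weighted error.* We have

$$
W_t(\hat f-f)=(\Gamma_t(\eta)-\bar\gamma)-f(W_t-\bar S)+(\bar\gamma-f\bar S).
$$

Lemma 7 therefore gives

$$
\bar{\mathbb E}\big[W_t|\hat f-f|\big]\le\gamma\Big[\sqrt8\Big(\frac b{N\gamma}+\frac1{N^2\gamma}\Big)^{1/2}+\frac2{\sqrt{NS}}+2\Delta'\Big].
$$

If $\varepsilon<1$, then $N\gamma>b\ge S$, so $1/(N^2\gamma)\le1/(NS)$. If $\varepsilon=1$, we instead bound the left side by $\bar\gamma+f\bar S\le4\gamma$. In both cases

$$
\bar{\mathbb E}\big[W_t|\hat f-f|\big]\le\gamma(5\varepsilon+2\Delta'). \tag{8}
$$

*Removing the weight.* Suppose the particles start either independently from a law giving $Q_s1$ mean at least $c$, or from a configuration with $m_0(Q_s1)\ge c$. Lemma 8 with $z=1$ and Markov's inequality give

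$$
\mathbb P(W_s<c/4)\le(1+c/4)^Ne^{-Nc/2}\le e^{-Nc/4}.
$$

Divide $[0,t]$ into $k$ equal blocks. Use this estimate with $c=S(t/k)/2$ on the first block and, by the Markov property, with $c=S_*(t/k)$ on the others. We obtain

$$
\bar{\mathbb P}(W_t<\omega_k)\le r_k,\qquad \omega_k=\frac{S}{2\cdot4^kR_k}. \tag{9}
$$

Since $|\hat f-f|\le1$, (8) and (9) give $\bar{\mathbb E}|\hat f-f|\le2\cdot4^kR_kf\,(5\varepsilon+2\Delta')+r_k$. By (7),

$$
\mathbb E\big[1_G\hat S|\hat f-f|\big]\le22\cdot4^kR_k\gamma\varepsilon+Sr_k .
$$

*Combining the phases.* On $G$ we have $1/\hat\ell\le2/\ell$ and $|\ell/\hat\ell-1|\le2\Delta'$. Hence

$$
|\hat f\hat g-fg|\le\frac2\ell\Big(\hat S|\hat f-f|+f|\hat S-S|+\gamma\Delta'\Big).
$$

Taking expectations,

$$
\mathbb E\big[1_G|\hat f\hat g-fg|\big]\le(44\cdot4^kR_k+6)\,\varepsilon fg+2r_kg\le\big(4^{k+3}R_k\varepsilon f+2r_k\big)g .
$$

Minimise over $k$ and integrate over $B$ to get the bound on $G$. Both $\hat v_B$ and $v_B$ lie in $[0,1]$, so $G^c$ contributes at most $He^{-M/H}$. Finally, starting from $\alpha_0$ changes the law of the whole simulation by the density $(\alpha_0/\alpha)(X_0)$. ∎

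## Appendix C. Comparison with Monte-Carlo

**Proof of Corollary 2** Put $n=\log(1/I)$ and $t_0=c_1n$. The number of jumps in time $t_0$ is dominated by a Poisson variable of mean $Ct_0$. For small enough $c_1=c_1(c,C)$, the probability of at least $cn/2$ jumps is thus at most $(2eCc_1/c)^{cn/2}\le I^3$. In particular, $\gamma\le I^3$ on $[0,t_0]$ for large $n$.

Every state is at distance at least $cn/2$ from $\mathcal C$ or from $\mathcal A$. In the first case $Q_{t_0}\eta\le I^3$ at that state, and in the second $Q_{t_0}1\ge1/2$. With condition 2, this gives $Q_{t_0}\eta\le I^3+2CI^{cc_1}Q_{t_0}1$. Therefore, for $t\ge t_0$,

$$
\gamma(t)\le I^3+2CI^{cc_1}S(t),\qquad b(t)\le S(t/2)+\|Q_{t/2}\eta\|\le CI^{cc_1/2}.
$$

Take $\delta=\min\{cc_1/5,1/4\}$ and $B=\{t:\gamma(t)\ge I^{1+\delta}\}$. Then

$$
w(B^c)\le I^{-1}\int_0^\infty\min\{I^{1+\delta},Ce^{-ct}\}\,dt\to0 .
$$

On $B$ we have $t\ge t_0$ and $S\ge I^{1+\delta-cc_1}/(4C)$. Hence $b/(N\gamma)\le CI^{cc_1/2-2\delta}\to0$ and $NS\ge MS\to\infty$ uniformly on $B$. It follows that $\int\varepsilon\,dw\to0$.

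Choose $u$ with $S(u)=I^{1-3\delta/2}$. For large $n$ we have $B\subset[0,u]$, and $r_1\le\exp(-I^{-\delta/2}/8)$ on $[0,u]$. Theorem 1 restricted to $G$, together with $\mathbb P(G)\to1$, gives $\hat v_{[0,u]}/v\to1$ in probability. Finally, $\mathbb P(\hat v\ne\hat v_{[0,u]})\le MS(u)\to0$. ∎

**Proof of Proposition 3** The two phases are independent, and

$$
NM\hat\ell\,\hat v=\sum_{i=1}^M\int_0^{T_{\mathcal K,i}}Nm_t(\mathcal C)\,dt .
$$

Let $\zeta$ be the first time a particle is in $\mathcal C$. If $\hat v>0$, some excursion reaches age $\zeta$. The sum is then at least the smaller of two holding times: that of this particle after $\zeta$, and that of $X$ when an excursion first reaches age $\zeta$. By the strong Markov property, each is exponential with rate at most $\bar q$.

Thus $\mathbb P(0<NM\hat\ell\hat v\le z)\le2\bar qz$. For any $s>0$, Markov's inequality for $\hat\ell$ gives

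$$
\mathbb P(0<\hat v\le2v)\le 1/s+4s\,\bar qNM\ell v .
$$

Minimising over $s$ proves the claim. ∎

## Appendix D. Proofs for the queue

Relabel $\mathcal A^c$ as $\{1,\dots,L\}$, so that $\nu=\delta_1$ and $\eta=1_{\{L\}}$. Constants below depend only on $\lambda$ and $\mu$. Put

$$
\theta=(\sqrt\mu-\sqrt\lambda)^2=\beta(\mu-\lambda),\qquad V(i)=e^{ai/2},\qquad t_1=\frac{3\beta L}{2\theta},\qquad t_2=\frac{2aL}\theta .
$$

**Lemma 9**

*(i) $\mathcal LV\le-\theta V$ and $\mathcal L(V^2)\le0$. Also $S(t)\le e^{-\theta t}$ and $b(t)\le(1+\theta t)e^{-\theta t}$.*

*(ii) $S_*=S$, and $S(t)\ge cL^{-3}e^{-\theta t}$ for $t\le t_2$.*

*(iii) $I=\rho^{L-1}/\mu$. Under $w$, the variable $(\theta t-\beta L)/(\sigma\sqrt L)$ converges in law to a standard normal, and $w([t_1,\infty))\le e^{-cL}$.*

*(iv) $\ell\asymp e^{aJ}$, and $H$ can be taken bounded.*

**Proof** (i) The drift inequalities are equalities at interior states, and a positive term is lost at each end. They imply $Q_tV\le e^{-\theta t}V$. Since $1\le V/V(1)$ and $\eta\le V/V(L)\le1$, both $S(t)$ and $\|Q_t\eta\|$ are at most $e^{-\theta t}$. Hence

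$$
b(t)\le e^{-\theta t}\,\mathbb Ee^{\theta(T_{\mathcal K}\wedge t)}=e^{-\theta t}\Big(1+\theta\int_0^te^{\theta s}S(s)\,ds\Big)\le(1+\theta t)e^{-\theta t}.
$$

(ii) Every path to $\mathcal A$ passes through $1$, so $S_*=S$. Now kill the chain at $L$ as well. Its generator is diagonally similar to the symmetric tridiagonal matrix with diagonal $-\lambda-\mu$ and off-diagonal $\sqrt{\lambda\mu}$. The spectral expansion of its return probability to $1$ has nonnegative terms. Keeping the first gives

$$
S(t)\ge\frac2L\sin^2\Big(\frac\pi L\Big)e^{-(\lambda+\mu-2\sqrt{\lambda\mu}\cos(\pi/L))t}\ge8L^{-3}e^{-\theta t-\pi^2\mu t/L^2}.
$$

(iii) By reversibility, $\gamma(t)=\rho^{L-1}Q_t(L,1)$. The function $\mu Q_t(L,1)$ is the density of the killing time from $L$. This gives $I$ and identifies $w$ with the law of that time.

This time is a sum of independent busy periods with capacities $n=1,\dots,L$, whose means are $(1-\rho^n)/(\mu-\lambda)$. Under the usual coupling it is at most a sum of $L$ independent $M/M/1$ busy periods, and the difference has bounded mean. An $M/M/1$ busy period has mean $1/(\mu-\lambda)$, variance $(\lambda+\mu)/(\mu-\lambda)^3$ and a finite exponential moment. The central limit theorem and Chernoff's bound give the claims.

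(iv) In the original labels, $\ell=1/(\mu p(J))\asymp e^{aJ}$. The largest mean hitting time of $J$ from below is $\lambda^{-1}\sum_{n<J}\sum_{i=0}^n\rho^{-i}=O(e^{aJ})$. By the Markov property, the second moment of this hitting time is at most twice the square of that quantity. With (i), we get $\mathbb ET_{\mathcal A}^2=O(\ell^2)$. ∎

**Proof of Theorem 4** Let $Z_B=I^{-1}\int_B\hat S\hat f\,dt$ and $Z=Z_{[0,\infty)}$, so that $\hat v_B/v=Z_B\,\ell/\hat\ell$. We show, without using $M\to\infty$, that

$$
Z\to(\Phi(x)+\Phi(y)-1)_+\quad\text{in probability.} \tag{10}
$$

The first assertion follows, since $\hat\ell/\ell\to1$ in probability when $M\to\infty$.

By Lemma 9, $\mathbb EZ_{[t_2,\infty)}\le e^{-\theta t_2}/(\theta I)\to0$. Put $\delta=\min\{a,\theta/\mu\}/10$. By passing to subsequences, we may assume that $N$ stays in one of the ranges treated below.

*Step 1: few particles.* Suppose $N\le e^{\delta L}$. Then $x=-\infty$, so it suffices to show that with probability tending to one no particle visits $L$ before $t_2$.

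Let $h=\lceil L/2\rceil$ and $\tau=L/(4\mu)$, and start from any configuration with maximum $h$. Killing from $h$ requires at least $L/2$ services, so $Q_\tau1(h)\to1$. Lemma 8 with $z=L$ gives

$$
\mathbb P\Big(W_\tau<\frac1{NL}\Big)\le e\Big(1-\frac L{L+1}Q_\tau1(h)\Big)\to0 .
$$

The supermartingale $e^{\theta s}\Gamma_s(V)$ stays below $LV(h)$ with probability at least $1-1/L$. Thus, with probability tending to one uniformly in the configuration,

$$
\max_iV(\xi_s^i)\le N^2L^2e^{-\theta s}V(h)\qquad\text{for all }s\le\tau .
$$

By the choice of $\delta$, for large $L$ this implies that no particle visits $L$ during $[0,\tau]$ and that all particles are below $h$ at time $\tau$.

The maximum increases only by unit steps. Start a block of length $\tau$ whenever it reaches $h$ outside a current block. At most $1+t_2/\tau=O(1)$ blocks start before $t_2$. The strong Markov property and a union bound prove the claim.

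*Step 2: late ages.* From now on $N>e^{\delta L}$. Fix an integer $k\ge4a/\delta$. By Lemma 9(i) and (ii), uniformly for $t\le t_2$ and large $L$,

$$
R_k\le CL^{3k},\qquad \omega_k\ge cL^{-3k}e^{-\theta t},\qquad r_k\le k\exp(-e^{\delta L/3}). \tag{11}
$$

The phases are independent, so (9) holds unconditionally. With Lemma 7 it gives, for every $k'\ge1$,

$$
\mathbb E[\hat S\hat f]=S\,\mathbb E\hat f\le2\cdot4^{k'}R_{k'}\gamma+Sr_{k'} . \tag{12}
$$

Taking $k'=k$ and using Lemma 9(iii), we get $\mathbb EZ_{[t_1,t_2]}\to0$.

*Step 3: ages that are not observed.* Define

$$
\theta t_-=aL-\log N-L^{1/4},\qquad \theta t_+=\log M+L^{1/4}.
$$

If a particle visits $L$ by time $t\le t_1$ and $W_t\ge\omega_k(t)$, the supermartingale $\Gamma_s(V^2)$ reaches $\omega_k(t)e^{aL}/N$. It starts at $e^a$. By (9) and (11), the probability of a visit by time $t$ is therefore at most

$$
r_k(t)+CL^{3k}Ne^{\theta t-aL}.
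$$

So with probability tending to one, $\hat f(t)=0$ for all $0\le t\le\min\{t_-,t_1\}$. Also $\mathbb P(\hat S(t_+)>0)\le MS(t_+)\to0$. Hence

$$
Z-Z_B\to0\ \text{in probability},\qquad B=[t_-,t_+]\cap[0,t_1].
$$

If $N<e^{aL/2}$, then $x=-\infty$, and $B$ is eventually empty because $\beta<a/4$. This proves (10) in that range.

*Step 4: ages that are observed.* Suppose $N\ge e^{aL/2}$. By Lemma 9(ii) and $\beta<a/4$, we have $NS\ge e^{aL/9}$ on $[0,t_1]$ for large $L$. Thus $r_1$ is doubly exponentially small there. Put $d=2L^{1/4}/\theta$ and $B_0=[t_-+d,t_+-d]\cap[0,t_1]$.

By Lemma 9(iii), both $w(B)$ and $w(B_0)$ converge to $(\Phi(y)-\Phi(-x))_+$, which is the limit in (10). By (12) with $k'=1$,

$$
\mathbb EZ_{B\setminus B_0}\le8w(B\setminus B_0)+o(1)\to0 .
$$

It remains to show that $Z_{B_0}-w(B_0)\to0$, and we may assume that $B_0$ is nonempty. Then $M\ge e^{L^{1/4}}$, so $He^{-M/H}=o(v)$ because $K=O(L)$. On $B_0$ we have $MS\ge cL^{-3}e^{L^{1/4}}$. Moreover,

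$$
\int_{B_0}\frac b{N\gamma}\,dw=\frac1{NI}\int_{B_0}b\,dt\le CL\,\frac{e^{aL-\theta(t_-+d)}}N=CLe^{-L^{1/4}}. \tag{13}
$$

Therefore $\int_{B_0}\varepsilon^2dw\to0$. Theorem 1 with $k=1$ gives $\mathbb E|\hat v_{B_0}/v-w(B_0)|\to0$. Since $\hat\ell/\ell\to1$ here, (10) follows.

*Step 5: convergence in mean.* If $x=y=+\infty$, Step 4 applies with $w(B_0)\to1$, so $\int\varepsilon\,dw\to0$. In (3), use $k=1$ on $[0,t_1]$, the $k$ of Step 2 on $[t_1,t_2]$, and $k=1$ afterwards. The first integral is $o(v)$ by Step 4. The second is $o(v)$ by (11) and Lemma 9(iii). The third is at most $258\int_{t_2}^\infty g\,dt=o(v)$. Hence $\mathbb E|\hat v/v-1|\to0$. The converse follows from (10). ∎

**Proof of Corollary 5** Total jump rates lie between $\lambda$ and $\lambda+\mu$. The first phase thus has cost of order $M\ell\asymp Me^{aJ}$. By Lemma 9(i), the longest excursion has mean between $c$ and $C(1+\log M)$. The second phase therefore costs between $cN$ and $CN(1+\log M)$.

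Suppose $\hat v$ is accurate. If $M$ were bounded along a subsequence, (10) would give $Z\to0$ there. But $\mathbb P(\hat\ell\ge\ell/2)\ge1/(4+4H)$ by the Paley-Zygmund inequality, which contradicts accuracy. So $M\to\infty$, and Theorem 4 forces every subsequential limit to satisfy $x=y=+\infty$.

The cost is then at least $c\max\{e^{(a-\beta)L},e^{aJ+\beta L}\}$. Since $\log(1/v)\sim aK$, this is the stated lower bound. The choices $N=\lceil e^{(a-\beta)L+L^{2/3}}\rceil$ and $M=\lceil e^{\beta L+L^{2/3}}\rceil$ attain it. ∎

**Proof of Proposition 6** Let $s=\max\{0,t_-+d\}$. Since $x=+\infty$, we have $w([s,L^2])\to1$. By Lemma 7 and the Cauchy-Schwarz inequality,

$$
\frac1I\,\mathbb E\int_0^{L^2}|\Gamma_t(\eta)-\gamma(t)|\,dt\le2w([0,s])+\Big(\frac2{NI}\int_s^{L^2}b\,dt+\frac{4L^2}{N^2I}\Big)^{1/2}.
$$

The term containing $b$ tends to zero as in (13). The last term tends to zero because $2(a-\beta)>a$. Together with $\hat\ell/\ell\to1$, this proves accuracy.

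The cost is of order $Me^{aJ}+NL^2$. Taking $M=L$ and $N=\lceil e^{(a-\beta)L+L^{2/3}}\rceil$ gives the exponent $\max\{j,\kappa(1-j)\}$, which is smallest at $j=\kappa/(1+\kappa)$. ∎
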